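# Lipschitz Regression in an Arbitrary Norm with Gaussian Inputs: The Role of Euclidean Subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the number of samples needed to estimate, in mean square, a function of a Gaussian input that is Lipschitz continuous with respect to an arbitrary norm. The norm is scaled so that linear Lipschitz functions have variance at most one. Two quantities govern the answer: the metric entropy $m$ of the linear Lipschitz functions, and the largest dimension $D$ of a subspace on which the norm is comparable to the Euclidean norm of the standardized input. At any fixed accuracy $\epsilon$, a constant times $(1+m)(1+D)^{O(1/\epsilon^2)}$ samples suffice. Conversely, for every norm, both $m$ and a power of $D$ are necessary, with an exponent of the same order up to logarithms. The two bounds evaluate $m$ and $D$ at different scales, which do not depend on the dimension. The upper bound rests on a structure theorem: Lipschitz functions can be approximated by functions of boundedly many linear forms if and only if $D$ is bounded at every scale. For the maximum norm in dimension $d$, a polylogarithmic number of samples suffices at fixed accuracy, however strongly the inputs are correlated.

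**Keywords:** nonparametric regression, metric entropy, curse of dimensionality, junta theorems

## 1. Introduction

Consider the regression model

$$Y=f(X)+\psi, \tag{1}$$

in which the input $X$ has a large dimension $d$ and $\psi$ is noise. Suppose we know only that $f$ is Lipschitz continuous with respect to some norm. How many observations does it take to learn $f$?

Bertsimas, Gamarnik, and Tsitsiklis (1999) treat this model with the maximum norm. They prove uniform consistency of constrained least squares, and note that the sample size required for uniform accuracy is exponential in $d$. To escape this growth, their Section 7 assumes that $f$ is linear in the high-dimensional part of the input. They close by asking about the mean square error. These points suggest a question: in mean square, what is the price of dropping linearity, and how does it depend on the norm?

Two different behaviors are known. For the Euclidean norm and a standard Gaussian input, accuracy $\epsilon$ costs $d^{\Theta(1/\epsilon^2)}$ samples when $d$ is large (Bizeul & Klartag, 2025). For the maximum norm and independent uniform or Gaussian coordinates, Austin (2016) showed that every Lipschitz function is close to a function of boundedly many coordinates. This is a continuous form of the junta theorem of Friedgut (1998). Such theorems lead to sample sizes logarithmic in $d$; see Feldman, Kothari, and Vondrák (2020) for the discrete cube. Their proofs apply hypercontractivity to one partial derivative at a time, so they need a preferred coordinate system.

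For general norms, De, Nadimpalli, O'Donnell, and Servedio (2024) approximate suprema of Gaussian processes, and in particular the norm itself, using few linear forms. Their error is measured relative to the expected supremum, which is usually unbounded in our setting.

In this paper, we treat all norms and all Lipschitz functions, for a Gaussian input with an arbitrary known covariance. The quantities $m$ and $D$ and the scaling of the norm are defined in Section 2. Our contributions are the following.

1. In Section 4, we prove a junta theorem for every norm, together with its converse. Each Lipschitz function is $\epsilon$-close to a polynomial in $C_\epsilon(1+D)^{O(1/\epsilon^2)}$ linear forms. Some Lipschitz function needs a number of forms proportional to $D$, evaluated at a polynomially related scale.
2. In Section 5, we bound the sample size from both sides in terms of $m$ and $D$. A dichotomy follows for every sequence of norms. Either $d^{1+o(1)}$ samples suffice at each fixed accuracy, or the upper limit of the exponent of $d$ is $\epsilon^{-2+o(1)}$ as $\epsilon\to0$.
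3. For the maximum norm and coordinate variances at most one, we show that $C_\epsilon(\log 2d)^{O(1/\epsilon^2)}$ samples suffice under every covariance. The exponent is optimal up to logarithms of $1/\epsilon$. If the pairwise covariances are below a threshold depending only on $\epsilon$, then $C_\epsilon\log 2d$ samples suffice, with no condition on the spectrum.

## 2. A regression model with an arbitrary norm

We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|_{\rm op}$ for the operator norm. For a random array $W$, let $\|W\|_2=(E|W|^2)^{1/2}$. The letters $g,h$ denote standard Gaussian vectors, and a Gaussian matrix has independent standard entries. Positive universal constants are denoted by $c,C$, and constants depending only on $\epsilon$ by $C_\epsilon$.

After a linear change of variables, we may take $X$ to be standard Gaussian in $\mathbb R^d$. The given norm becomes a seminorm $\|\cdot\|$, which we scale so that

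$$\|x\|\le |x|\quad\text{for all }x. \tag{2}$$

Condition (2) is assumed throughout. It says that every linear 1-Lipschitz function has variance at most one. Define

$$\mathcal F=\{f:\ |f(x)-f(y)|\le\|x-y\|,\ Ef(X)=0\},\qquad
\mathcal K=\{v:\ \langle v,x\rangle\le\|x\|\text{ for all }x\}.$$

The set $\mathcal K$ is convex, symmetric, and contained in the Euclidean unit ball. Every $f\in\mathcal F$ has $\nabla f\in\mathcal K$ almost everywhere. We give $\mathcal F$ the distance $\|f(X)-f'(X)\|_2$.

A set is $\epsilon$-separated if its pairwise distances exceed $\epsilon$. A largest $\epsilon$-separated subset is an $\epsilon$-net.

*Definition 1.* Let $H(\epsilon)$ and $m(\epsilon)$ be the logarithms of the largest cardinalities of $\epsilon$-separated subsets of $\mathcal F$ and $\mathcal K$, respectively. Let

$$D(\delta)=\max\{\dim \mathcal E:\ \mathcal E\text{ is a subspace and }\|x\|\ge\delta|x|\text{ on }\mathcal E\}.$$

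Thus $m$ is the entropy of the linear members of $\mathcal F$. The function $D$ is the inverse of the classical sequence of Bernstein widths.

We observe independent copies $(X_i,Y_i)$ of model (1), with $f\in\mathcal F$ and with $\psi$ standard normal and independent of $X$. Let $n(\epsilon)$ be the least sample size for which some estimator has $E\|\hat f-f\|_2^2\le\epsilon^2$ for all $f\in\mathcal F$. We use a standard estimator.

*Regression algorithm*

*Step 1.* Choose a largest $(\epsilon/2)$-separated subset of $\mathcal F$.

*Step 2.* Minimize $\sum_i(Y_i-\hat f(X_i))^2$ over this subset.

**Proposition 1.** *For $0<\epsilon\le1$,*

$$H(4\epsilon)-2\le n(\epsilon)\le C\epsilon^{-4}\bigl(1+H(\epsilon/2)\bigr).$$

*The same bounds hold for linear regression over $\mathcal K$, with $m$ in place of $H$.*

**Proof:** By (2) and Gaussian concentration, the losses $(Y-\phi(X))^2$, $\phi\in\mathcal F$, are uniformly subexponential. For $n\ge1+H(\epsilon/2)$, Bernstein's inequality and a union bound give

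$$E\|\hat f-f\|_2^2\le\epsilon^2/4+C\sqrt{(1+H(\epsilon/2))/n}.$$

Conversely, draw $f$ uniformly from a $4\epsilon$-separated set. An estimator with risk $\epsilon^2$ identifies it with probability at least $3/4$. The Gaussian Poincaré inequality gives $\|f\|_2\le1$, so the sample carries mutual information at most $n/2$. Fano's inequality yields $\frac34H(4\epsilon)\le n/2+\log2$. The linear case is identical. □

We shall use two further standard facts.

*Random subspaces.* If $p$ is $b$-Lipschitz for the Euclidean norm and $G$ is a Gaussian matrix with $s$ columns, then

$$E\max_{|z|=1}|p(Gz)-Ep(g)|\le Cb\sqrt s. \tag{3}$$

This is the estimate behind the Dvoretzky–Milman theorem (Gordon, 1985; Schechtman, 1989). Indeed, $G(z+z')$ and $G(z-z')$ are independent for unit vectors $z,z'$. Given the first, $p(Gz)-p(Gz')$ is an odd function of the second, and is subgaussian with parameter $b|z-z'|$. Chaining gives (3).

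*Hermite expansions.* Write $f=\sum_{j\ge1}f_j$ for the Hermite expansion of $f\in\mathcal F$. The component $f_j$ corresponds isometrically to the symmetric tensor $T_j=E\nabla^jf(X)/\sqrt{j!}$, with derivatives in the weak sense. We have

$$\sum_{j\ge1}j|T_j|^2=E|\nabla f(X)|^2\le1. \tag{4}$$

The operator $U_\rho f(x)=Ef(\rho x+\sqrt{1-\rho^2}\,g)$ multiplies $f_j$ by $\rho^j$. We write $T(g_1,\dots,g_i)$ for the contraction of the first $i$ indices of $T$ with independent Gaussian vectors. Its mean square is $|T|^2$.

## 3. Examples

Let $M=E\|X\|$. If $P$ projects onto a subspace attaining $D(\delta)$, then $M\ge E\|PX\|\ge\delta\sqrt{D(\delta)}/2$. Together with Sudakov's inequality, this gives

$$D(\delta)+m(\delta)\le CM^2/\delta^2. \tag{5}$$

The examples below show that $D$ can be far smaller than $m$.

### *3.1. The maximum norm with arbitrary correlations*

A Gaussian input with variances at most one has coordinates $\langle u_i,X\rangle$, where $|u_i|\le1$. The seminorm is $\|x\|=\max_{i\le d}|\langle u_i,x\rangle|$. By (5), both invariants are at most $C\delta^{-2}\log2d$.

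The logarithm can occur in $D$. Let the $u_i$ contain a $1/2$-net of the unit sphere of a subspace of dimension $\lfloor\log_5d\rfloor$. Then $D(1/2)\ge\lfloor\log_5d\rfloor$.

### *3.2. The maximum norm with small pairwise correlations*

Suppose also that $|\langle u_i,u_j\rangle|\le\delta^2/8$ for $i\ne j$. We claim that

$$D(\delta)\le C\delta^{-2}\log(2/\delta). \tag{6}$$

If a unit vector $\theta$ has $|\langle u_i,\theta\rangle|\ge\delta/2$ for $J$ indices, then a signed sum of these $u_i$ gives $J^2\delta^2/4\le J+J^2\delta^2/8$. Hence $J\le8/\delta^2$.

Now take $\theta$ uniform on the sphere of a subspace attaining $D=D(\delta)\ge3$. A coordinate of $\theta$ has density proportional to $(1-t^2)^{(D-3)/2}$. Since $1-t^2\le(1-3t^2/4)(1-t^2/4)$,

$$\Pr\{|\langle u_i,\theta\rangle|\ge\delta\}\le2(1-3\delta^2/4)^{(D-3)/2}\Pr\{|\langle u_i,\theta\rangle|\ge\delta/2\}.$$

Summing over $i$ gives $1\le16\delta^{-2}(1-3\delta^2/4)^{(D-3)/2}$, which proves (6). The largest eigenvalue of the covariance may be of order $d$ in this example.

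### *3.3. The $\ell_q$ norms and sparse gradients*

For $2<q<\infty$ and an orthogonal projection $P$ of rank $D$, we have $E\sum_i|(PX)_i|^q\le C_qD$. For the $\ell_q$ norm this gives $\delta^qD(\delta)^{q/2}\le C_qD(\delta)$, so $D(\delta)$ is bounded independently of $d$.

Next, let $\|x\|$ be the Euclidean length of the $s$ largest coordinates of $x$. The class $\mathcal F$ contains every centered function whose gradient has length at most one and at most $s$ nonzero entries, at positions that may vary with $x$. Since $\|x\|^4\le s\sum_ix_i^4$, the same calculation gives $D(\delta)\le3s/\delta^4$. Also $m(\delta)\le Cs\delta^{-2}\log2d$.

## 4. Approximation by few linear forms: Structure result

**Theorem 1.** *The following hold for every seminorm satisfying (2).*

1. *Let $0<\epsilon\le1$, $k=\lceil2/\epsilon^2\rceil$, and $0<\delta\le1/(48k^3)$. Let $\mathcal N$ be a finite $\delta$-net of $\mathcal K$. Every $f\in\mathcal F$ is within distance $\epsilon$ of a polynomial of degree at most $k$ in at most*

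   $$R=\exp(Ck^3/\delta^2)\,(1+D(\delta))^{k-1}$$

   *of the forms $\langle v,x\rangle$, $v\in\mathcal N$.*
2. *Let $0<\delta\le1$ and $D(\delta)\ge1$. Some $f\in\mathcal F$ is at distance at least $c\delta^2$ from every square integrable function of at most $c\delta^{12}D(\delta)$ linear forms.*

*Remarks.*

1. For any family of seminorms, the number of forms needed is therefore bounded at every fixed accuracy if and only if $D(\delta)$ is bounded for every fixed $\delta$.
2. The proof of part 1 has three stages. A small $D$ forces the Hessian of a smoothed Lipschitz function to have low rank, approximately, at each point. This property passes to random matrix slices of the Hermite tensors. We then assemble the ranges of these slices into one subspace.

Let $\tau_r(A)$ be the Euclidean distance from a matrix $A$ to the matrices of rank at most $r$.

**Lemma 1.** *Let $u:\mathbb R^d\to\mathcal K$ be measurable, and let $A=E[u(g)g^T]$. For $r_0=\lceil C(1+D(\delta))/\delta^4\rceil$, we have $\tau_{r_0}(A)^2\le2\delta^2$.*

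**Proof:** Let $B$ be any matrix, and let $G$ be Gaussian with $D(\delta)+1$ columns. Either $BG$ has a kernel, or its range has dimension greater than $D(\delta)$. In both cases some unit vector $z$ satisfies $\|BGz\|\le\delta|BGz|$. Applying (3) to each side gives

$$E\|Bg\|\le\delta|B|+C\sqrt{1+D(\delta)}\,\|B\|_{\rm op}.$$

Bessel's inequality gives $|A|\le1$. Obtain $B$ from $A$ by deleting its $r_0$ largest singular values, so that $\|B\|_{\rm op}\le r_0^{-1/2}$. Then

$$|B|^2=\langle A,B\rangle=E\langle u(g),Bg\rangle\le E\|Bg\|\le\delta|B|+\delta^2/2.$$

This implies $|B|^2\le2\delta^2$. □

For the proof of part 1, put

$$L=\lceil k^2/\delta^2\rceil,\qquad r=2^Lr_0,\qquad \eta=8\sqrt k\,\delta.$$

Let $\mathcal S$ be the set of linear combinations of at most $2^L$ vectors of $\mathcal N$.

**Proposition 2.** *The Hermite tensors of every $f\in\mathcal F$ satisfy*

$$E\operatorname{dist}\bigl(T_j(g_1,\dots,g_{j-1}),\mathcal S\bigr)^2\le\eta^2,\qquad1\le j\le k, \tag{7}$$

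$$E\,\tau_r\bigl(T_j(g_1,\dots,g_{j-2})\bigr)^2\le\eta^2,\qquad2\le j\le k. \tag{8}$$

**Proof:** Let $\rho=\sqrt{1-1/k}$ and $W=\nabla^aU_\rho f$, where $a\in\{1,2\}$. If $a=1$, then $W(x)\in\mathcal K$, and we let $W_0(x)$ be a nearest point of $\mathcal N$. If $a=2$, then

$$W(x)=\rho^2\sqrt k\;E\bigl[\nabla f(\rho x+g/\sqrt k)\,g^T\bigr],$$

and we let $W_0(x)$ be a best approximation of rank at most $r_0$. In both cases $|W-W_0|^2\le2k\delta^2$, using Lemma 1 when $a=2$.

Substitute $x=L^{-1/2}(g_1+\dots+g_L)$. Let $W^*$ be the orthogonal projection of $W$ onto the functions that are affine in each $g_l$. Gaussian integration by parts gives

$$W^*=\sum_{S\subset\{1,\dots,L\}}W_S,\qquad W_S=L^{-|S|/2}\rho^j\sqrt{j!}\;T_j(g_l:l\in S),\quad j=|S|+a.$$

Put $\pi_i=i!\binom Li L^{-i}$, so that $1-\pi_i\le i^2/(2L)$. The contribution of $T_j$ to $E|W|^2$ is $\rho^{2j}|T_j|^2j!/(j-a)!$. Its contribution to $E|W^*|^2$ is $\pi_{j-a}$ times this number. By (4),

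$$E|W-W^*|^2\le\frac1{2L}\sum_jj^4\rho^{2j}|T_j|^2\le\frac{\max_j j^3e^{-j/k}}{2L}\le k\delta^2.$$

Consequently $E|W^*-W_0|^2\le6k\delta^2$.

Replace each $g_l$ by $\sigma_lg_l$, and expand in the Walsh basis of $\sigma\in\{-1,1\}^L$. The coefficient of $W^*$ at $S$ is $W_S$. Each coefficient of $W_0$ is a linear combination of $2^L$ values of $W_0$. It therefore lies in $\mathcal S$ when $a=1$, and has rank at most $r$ when $a=2$.

Let $\Delta_j$ be the left side of (7) or (8), respectively. Parseval's identity, restricted to $|S|=j-a$, gives

$$\pi_{j-a}\,\rho^{2j}\frac{j!}{(j-a)!}\,\Delta_j\le6k\delta^2.$$

For $j\le k$, we have $\pi_{j-a}\ge1/2$ and $\rho^{2j}\ge1/4$. Hence $\Delta_j\le48k\delta^2\le\eta^2$. □

The next lemma is a version of the randomized range finder (see Halko, Martinsson, & Tropp, 2011). The projection $Q$ in it may depend on the random matrix, which lets us apply the lemma repeatedly.

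**Lemma 2.** *Let $G$ be a Gaussian matrix with $q$ columns, and let $0<\theta\le1$.*

1. *For an orthogonal projection $P$ of rank at most $r$, there is a matrix $M$, depending only on $P$ and $G$, such that $\|M\|_{\rm op}\le(1+\theta)/\sqrt q$ and, for every fixed $A$,*

   $$E|AP-AGM|^2\le6r|A|^2/(\theta^2q).$$
2. *Let $A$ be independent of $G$, with $E|A|^2\le1$ and $E\tau_r(A)^2\le\eta^2$. If $q\ge6r/(\theta\eta)^2$, then every random orthogonal projection $Q$ satisfies*

   $$\|QA\|_2\le(1+\theta)q^{-1/2}\|QAG\|_2+2\eta.$$

**Proof:** See the Appendix. □

**Proof of Theorem 1, part 1:** Fix $j\le k$, and put $q=\lceil6k^2r/\eta^2\rceil$. Draw independent Gaussian matrices $G_1,\dots,G_{j-1}$, each with $q$ columns. Contract $T_j$ with one column of each matrix, in all $q^{j-1}$ ways. For each resulting vector, take $2^L$ vectors of $\mathcal N$ whose span is closest to it. Let $V_j$ be the span of all the vectors taken, and let $Q$ project onto $V_j^\perp$.

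Let $g_l$ be a uniformly chosen column of $G_l$, and let $h_1,\dots,h_{j-1}$ be fresh Gaussian vectors. Define

$$e_l=\|Q\,T_j(h_1,\dots,h_l,g_{l+1},\dots,g_{j-1})\|_2.$$

By (7), $e_0\le\eta$. For $1\le l<j$, consider the matrix

$$A=T_j(h_1,\dots,h_{l-1},g_{l+1},\dots,g_{j-1}).$$

It is independent of $G_l$ and satisfies (8). By symmetry of $T_j$, we have $e_l=\|QA\|_2$ and $e_{l-1}=q^{-1/2}\|QAG_l\|_2$. Lemma 2 with $\theta=1/k$ gives

$$e_l\le(1+1/k)e_{l-1}+2\eta.$$

Thus $e_{j-1}\le6j\eta$. Some choice of the matrices therefore gives $|QT_j|\le6j\eta$, with $Q$ acting on one index.

Let $V=V_1+\dots+V_k$, with orthogonal projection $P$. It is spanned by at most $k2^Lq^{k-1}\le R$ vectors of $\mathcal N$. Put $T_j'=P^{\otimes j}T_j$. By symmetry,

$$|T_j-T_j'|^2\le j\,|(I-P)T_j|^2\le36k^3\eta^2. \tag{9}$$

The function with Hermite tensors $T_1',\dots,T_k'$ is a polynomial of degree at most $k$ in $Px$. By (4) and (9), its squared distance from $f$ is at most $1/k+36k^4\eta^2\le2/k\le\epsilon^2$. □

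The converse needs an additional step. A function that is Lipschitz on a nearly Euclidean subspace need not remain Lipschitz when composed with the orthogonal projection onto that subspace. The next proposition supplies a substitute: a Lipschitz function that measures Euclidean distances along a smaller subspace, up to an error that is small for typical inputs.

**Proposition 3.** *Let $0<\delta\le1$ and $0<\kappa\le1/4$, and suppose $s=\lfloor c\kappa^4\delta^8D(\delta)\rfloor\ge1$. There are an $s$-dimensional subspace $\mathcal E'$ with orthogonal projection $P$, a number $t$ with $c\delta/\log(2/(\kappa\delta))\le t\le1$, and functions $N$ and $\xi\ge0$ with the following properties. The function $N$ is 1-Lipschitz for $\|\cdot\|$, we have $E\xi(X)\le C\kappa t\sqrt s$, and*

$$\tfrac t4|Px-z|-\xi(x)\le N(x-z)\le2t|Px-z|+\xi(x),\qquad x\in\mathbb R^d,\ z\in\mathcal E'. \tag{10}$$

*Moreover, $\langle\nabla N(x),Px\rangle\ge N(x)-\xi(x)$ almost everywhere.*

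**Proof:** See the Appendix. □

**Proof of Theorem 1, part 2:** Take $\kappa$ to be a small universal constant. If $s=0$, the assertion concerns only constant functions, provided $c$ is small. Since $D(\delta)\ge1$, there is $v\in\mathcal K$ with $|v|\ge\delta$, and $\langle v,x\rangle$ serves.

Otherwise, let $f=N-EN(X)$. Its second Hermite tensor satisfies

$$\sqrt2\operatorname{tr}(PT_2P)=E\langle\nabla N(X),PX\rangle\ge\tfrac t4E|PX|-2E\xi(X)\ge t\sqrt s/16.$$

Since $|T_2|\le1$, splitting the singular values gives $\operatorname{tr}(PT_2P)\le\sqrt J+\sqrt s\,\tau_J(PT_2P)$ for every $J$. Thus $\tau_J(T_2)\ge ct$ when $J\le ct^2s$. The second Hermite tensor of a function of $J$ linear forms has rank at most $J$. Since $t\ge c\delta^2$, the assertion follows. □

## 5. The number of samples: Upper and lower bounds

By Proposition 1, it is enough to estimate $H$.

**Theorem 2.** *Let the seminorm satisfy (2), let $0<\epsilon\le1$, and let $k=\lceil2/\epsilon^2\rceil$.*

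1. *With $\delta=1/(48k^3)$,*

   $$H(4\epsilon)\le e^{Ck^{10}}(1+m(\delta))(1+D(\delta))^{k^2}.$$
2. *With $\delta=e^{-Ck}$,*

   $$H(4\epsilon)\le C_\epsilon(1+m(\delta))(1+D(\delta))^{2k}.$$
3. *We have $H(\epsilon)\ge m(\epsilon)$. For every $0<\delta\le1$ and every integer $j\ge1$,*

   $$H\left(\frac{c\delta}{\sqrt j\,\log^{3/2}(2j/\delta)}\right)\ge\left(\frac{c\delta^{11}D(\delta)}{j^5}\right)^j. \tag{11}$$

*Remarks.*

1. The upper bounds are linear in $m$. If $D$ is bounded at every scale, Lipschitz regression thus costs only a constant times as much as linear regression at a finer, dimension-independent accuracy.
2. Part 1 keeps $\delta$ polynomial in $\epsilon$. Part 2 uses a smaller $\delta$ to obtain an exponent of order $\epsilon^{-2}$. For a fixed $\delta$, part 3 gives an exponent of order $\epsilon^{-2}\log^{-3}(1/\epsilon)$.
3. For the sparse gradients of Section 3.3, we obtain $n(\epsilon)\le C_\epsilon s^{C/\epsilon^2}\log2d$. By (5), a bound on $E\|X\|$ gives a sample size independent of both the dimension and the norm.

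Part 2 requires a more economical description of the tensors than a list of their entries.

**Proposition 4.** *Let $V$ have dimension at most $R$, where $R\ge1$, and let $0<\eta\le1$. Consider the symmetric tensors $T\in V^{\otimes j}$ with $|T|\le1$ that, if $j\ge2$, satisfy $E\tau_r(T(g_1,\dots,g_{j-2}))^2\le\eta^2$. Every $4^{j+1}\eta$-separated set of such tensors has log-cardinality at most $C(j,\eta)Rr^{j-1}$.*

**Proof:** See the Appendix. □

**Proof of Theorem 2:** Apply Theorem 1 with a net of size $e^{m(\delta)}$. There are at most $e^{Rm(\delta)}$ possible subspaces $V$. For each, the approximating polynomials lie in the unit ball of a space of dimension at most $(R+1)^k$. Covering these balls at radius $\epsilon$ covers $\mathcal F$ at radius $2\epsilon$. Hence

$$H(4\epsilon)\le Rm(\delta)+(R+1)^k\log(3/\epsilon),$$

which proves part 1.

For part 2, note that $\tau_r$ is 1-Lipschitz. By (8) and (9), each $T_j'$ satisfies the hypothesis of Proposition 4 with $\eta'=7k^{3/2}\eta$. Choose $\delta=e^{-Ck}$ small enough that Theorem 1 applies and $k4^{k+1}\eta'\le\epsilon$. For each $V$, the approximating polynomials then have an $\epsilon$-net of log-cardinality at most $C_\epsilon Rr^{k-1}$. Since $r\le C_\epsilon(1+D(\delta))$, part 2 follows.

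For part 3, the map $v\mapsto\langle v,\cdot\rangle$ embeds $\mathcal K$ isometrically in $\mathcal F$, so $H\ge m$. It remains to prove (11). This is trivial if $D(\delta)=0$. Otherwise $\mathcal K$ contains vectors $\pm v$ with $|v|\ge\delta$, so the left side is at least $\log2$. We may thus assume that the base on the right exceeds $1/2$.

Apply Proposition 3 with $\kappa=c_0/\sqrt j$, where $c_0$ is a small constant. If $c$ in (11) is small enough, our assumption ensures $s\ge\kappa^{-2}$. Let $Z$ be a $\kappa$-net of the unit sphere of $\mathcal E'$, of size at most $(3/\kappa)^s$. Let $\Xi$ be a standard Gaussian tensor of order $2j$ on $\mathcal E'$, independent of $X$, and define

$$p(\zeta)=\langle\Xi,\zeta^{\otimes2j}\rangle,\qquad a=\frac{\kappa t}{\sqrt{\log(3/\kappa)}},\qquad
F(x)=\min_{\zeta\in Z}\{N(x-\sqrt s\,\zeta)+ap(\zeta)\}.$$

This is the McShane extension formula, also used in the second step of the algorithm of Bertsimas et al. (1999), applied to random data. The function $F$ is 1-Lipschitz for every $\Xi$.

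Let $\zeta^*$ be a minimizer at $X$, and let $\omega=PX/|PX|$. Compare $\zeta^*$ with the point of $Z$ nearest to $\omega$. By (10),

$$t\sqrt s\,|\zeta^*-\omega|\le C\Bigl(t\sqrt s\,\kappa+t\bigl||PX|-\sqrt s\bigr|+\xi(X)+a\max_Z|p|\Bigr).$$

We have $E\bigl||PX|-\sqrt s\bigr|\le\sqrt2$ and $E\max_Z|p|\le C\sqrt{s\log(3/\kappa)}$. Hence $E|\zeta^*-\omega|\le C\kappa$. For small $c_0$, the event $\langle\zeta^*,\omega\rangle\ge1-1/(4j)$ has probability at least $1/2$. Since the power $2j$ is even, $E\langle\zeta^*,\omega\rangle^{2j}\ge1/4$.

In contrast, every fixed unit vector $\zeta\in\mathcal E'$ has

$$\beta:=E\langle\zeta,\omega\rangle^{2j}\le(2j/s)^j\le1/8.$$

Put $\Psi(X)=p(\omega)$ and $\bar F=F-E_XF\in\mathcal F$. The gradient of $F(X)$ with respect to $\Xi$ is $a(\zeta^*)^{\otimes2j}$. Gaussian integration by parts in $\Xi$ gives

$$E_\Xi\langle\bar F,\Psi\rangle_{L_2}=a\bigl(E\langle\zeta^*,\omega\rangle^{2j}-\beta\bigr)\ge a/8. \tag{12}$$

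For a fixed $\phi\in\mathcal F$, the variable $\langle\phi,\Psi\rangle_{L_2}$ is centered Gaussian. With $(X',\omega')$ an independent copy of $(X,\omega)$, its variance is

$$E\bigl[\phi(X)\phi(X')\langle\omega,\omega'\rangle^{2j}\bigr]\le\beta E\phi(X)^2\le\beta.$$

Replace $\bar F$ by its nearest point in a largest $(a/16)$-separated subset of $\mathcal F$. Since $E\Psi(X)^2=1$, inequality (12) and the Gaussian maximal inequality give

$$a/8\le a/16+\sqrt{2\beta H(a/16)}.$$

Thus $H(a/16)\ge ca^2(s/(2j))^j$. Finally, $a\ge c\delta j^{-1/2}\log^{-3/2}(2j/\delta)$, which implies $a^2\ge c\delta^3/j^2$, and $s\ge c\delta^8D(\delta)/j^2$. These estimates give (11). □

**Corollary 1.** *For each $d$, fix a seminorm on $\mathbb R^d$ satisfying (2), and let*

$$\gamma(\epsilon)=\limsup_{d\to\infty}\frac{\log(1+n_d(\epsilon))}{\log d}.$$

*If $1+D_d(\delta)=d^{o(1)}$ for every $\delta>0$, then $\gamma(\epsilon)\le1$ for every $\epsilon$. Otherwise there is $c'>0$, depending on the sequence, such that for all sufficiently small $\epsilon$,*

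$$\frac{c'}{\epsilon^2\log^3(1/\epsilon)}\le\gamma(\epsilon)\le\frac C{\epsilon^2}.$$

**Proof:** We always have $m(\delta)\le d\log(3/\delta)$ and $D(\delta)\le d$. Both upper bounds follow from Proposition 1 and part 2 of Theorem 2. In the second case, there are $\delta,b>0$ with $D_d(\delta)\ge d^b$ for infinitely many $d$. Choose $j$ of order $\epsilon^{-2}\log^{-3}(1/\epsilon)$ so that the argument of $H$ in (11) is at least $4\epsilon$. Then $\gamma(\epsilon)\ge bj$. □

**Corollary 2.** *Let the input be Gaussian in $\mathbb R^d$ with coordinate variances at most one. Consider the centered functions that are 1-Lipschitz for the maximum norm, and let $0<\epsilon\le1$.*

1. *For every covariance, each such function is $\epsilon$-close to a polynomial in at most $C_\epsilon(\log2d)^{C/\epsilon^2}$ input coordinates, and $n(\epsilon)\le C_\epsilon(\log2d)^{C/\epsilon^2}$.*
2. *For each small $\epsilon$ and all sufficiently large $d$, some covariance has $n(\epsilon)\ge(\log d)^{c\epsilon^{-2}\log^{-3}(1/\epsilon)}$.*
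3. *If all off-diagonal covariances are at most $c\epsilon^{12}$ in absolute value, then $C_\epsilon$ coordinates and $C_\epsilon\log2d$ samples suffice.*

**Proof:** Here $\mathcal K$ is the convex hull of the vectors $\pm u_i$. By Maurey's sampling argument, averages of $\lceil\delta^{-2}\rceil$ of these vectors form a $\delta$-net. Each corresponding form involves at most $\lceil\delta^{-2}\rceil$ input coordinates. Parts 1 and 2 now follow from Section 3.1, Theorems 1 and 2, and Proposition 1. For part 3, use (6) in Theorem 1 and in part 1 of Theorem 2, where $\delta$ is of order $\epsilon^6$. □

## 6. Extensions

Our bounds allow the linearity assumption in the time-varying model of Bertsimas et al. (1999, Section 7) to be removed, when the covariates are Gaussian and independent of time. Suppose that $f(t,\cdot)\in\mathcal F$ for each $t\in[0,1]$, and that $\|f(t,\cdot)-f(t',\cdot)\|_2\le|t-t'|$. Freeze $f$ on time intervals of length $\epsilon$ and use an $\epsilon$-net of $\mathcal F$ on each. This gives a $2\epsilon$-net of log-cardinality $\lceil1/\epsilon\rceil H(\epsilon)$. At fixed accuracy, time variation therefore leaves the dependence of the entropy on $m$ and $D$ unchanged.

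If the input has a density at most $B$ relative to a Gaussian law, distances grow by at most $\sqrt B$. The approximation and entropy upper bounds then remain valid with $\epsilon$ multiplied by $\sqrt B$.

## 7. Conclusions

For Gaussian inputs and fixed mean square accuracy, large Euclidean subspaces are the only obstacle to estimating Lipschitz functions with the sample size of a linear model. Their absence is equivalent to approximation by boundedly many linear forms.

Several questions remain open. The lower bound is a maximum of two terms, while the upper bound is a product, and the two use different scales. The constants $C_\epsilon$ are large, so the results do not give sharp rates as $\epsilon\to0$ in a fixed dimension. The estimator uses the covariance, and we do not show that it can be computed efficiently. We have not proved the corresponding statements for arbitrary norms under the uniform distribution on a cube.

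## Appendix

This appendix proves Lemma 2 and Propositions 3 and 4.

**Proof of Lemma 2:** Set $M=G^TP/q$ if $\|PG\|_{\rm op}\le(1+\theta)\sqrt q$, and $M=0$ otherwise. A fourth moment calculation gives

$$E|AP-AGG^TP/q|^2=\bigl(|A|^2\operatorname{rank}P+|AP|^2\bigr)/q\le2r|A|^2/q.$$

The variable $\|PG\|_{\rm op}$ has mean at most $\sqrt q+\sqrt r$ and variance at most one. Hence it exceeds $(1+\theta)\sqrt q$ with probability at most $4r/(\theta^2q)$. On that event the squared error is at most $|A|^2$. This proves part 1.

For part 2, let $P$ project onto the $r$ leading right singular vectors of $A$. Write

$$QA=QAGM+Q(AP-AGM)+QA(I-P),$$

apply part 1 conditionally on $A$, and use the triangle inequality. □

**Proof of Proposition 3:** Let $\mathcal E$ attain $D=D(\delta)$, and let $g$ be standard Gaussian on $\mathcal E$. Choose a measurable $u(g)\in\mathcal K$ with $\langle u(g),g\rangle=\|g\|$, and put $A=E[u(g)g^T]$. Then $|A|\le1$, and the sum of the singular values of $A$ is at least $E\|g\|\ge\delta\sqrt D/2$.

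We first show that a multiple of $Ag$ lies close to $\mathcal K$. The device is Pisier's approximation of the projection onto linear functions (see Pisier, 1989). Let $l=\lceil2\log_2(128/(\kappa\delta))\rceil$. Bernstein's inequality for polynomials of degree at most $l$ gives $|p'(0)|\le2l\max_{[-1/2,1/2]}|p|$. By the Hahn–Banach theorem, there is a signed measure $\nu$ on $[-1/2,1/2]$, of total variation at most $2l$, such that

$$\int\rho^i\,d\nu(\rho)=\mathbf 1_{\{i=1\}},\qquad0\le i\le l.$$

The function $(2l)^{-1}\int U_\rho u\,d\nu(\rho)$ takes values in $\mathcal K$. Its Hermite components agree with those of $Ag/(2l)$ through degree $l$, and its higher multipliers are at most $2^{-l}$ in absolute value. Therefore

$$E\operatorname{dist}(Ag/(2l),\mathcal K)\le2^{-l}. \tag{13}$$

Obtain $B$ from $A$ by deleting the singular values above $b=4/(\delta\sqrt D)$. The deleted values sum to at most $1/b$. Thus $|B|\ge\delta/4$ and $E|Bg|\ge\delta/8$. Since $Bg$ is a conditional expectation of $Ag$, Jensen's inequality shows that (13) also holds for $B$.

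Let $G$ be Gaussian with $s$ columns in $\mathcal E$. Our choice of $s$ makes $b\sqrt s$ a small multiple of $\delta2^{-l}$. By (3), some realization of $G$ satisfies

$$|BGz|\ge\delta/16,\qquad\operatorname{dist}(BGz/(2l),\mathcal K)\le2^{1-l}\qquad\text{for all }|z|=1.$$

Let $\mathcal E'$ be the range of $BG$, and let $t=\delta/(32l)$. Then $\dim\mathcal E'=s$ and $2^{1-l}\le\kappa t$. Since $\mathcal K$ is convex and contains zero, every point of $\mathcal E'$ of length at most $t$ lies within $\kappa t$ of $\mathcal K$.

Take a $1/2$-net $\Theta$ of the unit sphere of $\mathcal E'$, of size at most $5^s$. For each $\theta\in\Theta$, choose $v_\theta=t\theta+e_\theta\in\mathcal K$ with $|e_\theta|\le\kappa t$. Define

$$N(x)=\max_{\theta\in\Theta}\langle v_\theta,x\rangle,\qquad\xi(x)=\max_{\theta\in\Theta}|\langle e_\theta,(I-P)x\rangle|.$$

The function $N$ is 1-Lipschitz, and the Gaussian maximal inequality gives $E\xi(X)\le C\kappa t\sqrt s$. For $z\in\mathcal E'$,

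$$\langle v_\theta,x-z\rangle=\langle t\theta+e_\theta,Px-z\rangle+\langle e_\theta,(I-P)x\rangle.$$

Since $|y|/2\le\max_\theta\langle\theta,y\rangle\le|y|$ on $\mathcal E'$ and $\kappa\le1/4$, this proves (10). Almost everywhere $\nabla N(x)$ is a maximizing $v_\theta$, and the same identity with $z=0$ gives the last assertion. □

**Proof of Proposition 4:** We reconstruct one index at a time, using two independent sketches as in the matrix approximation of Clarkson and Woodruff (2009). Let $T$ be uniform on the separated set, and put $T^{(l)}=T(g_1,\dots,g_{j-l})$. We construct finite sets $\mathcal D_l$ such that

$$b_l:=\|\operatorname{dist}(T^{(l)},\mathcal D_l)\|_2\le4^l\eta,\qquad\log|\mathcal D_l|\le C(j,\eta)Rr^{l-1}.$$

Repeated use of $E|Bg|^4\le3|B|^4$ gives $E|T^{(1)}|^4\le3^j$. Let $\mathcal D_1$ consist of zero and an $(\eta/2)$-net of the ball of radius $2\cdot3^{j/2}/\eta$ in $V$. Then $b_1\le\eta$, and the size bound holds.

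Given $\mathcal D_l$, write $S=T^{(l+1)}$. Draw independent Gaussian matrices $G$ and $G'$, with $q=\lceil6r/\eta^2\rceil$ and $q'=\lceil6q/\eta^2\rceil$ columns. The contraction of $S$ with any column has the law of $T^{(l)}$. Record a nearest element of $\mathcal D_l$ for each of these $q+q'$ contractions.

For fresh vectors $h=(h_1,\dots,h_{l-1})$, put $A=S(h)$. This matrix is symmetric, with $E|A|^2\le1$ and $E\tau_r(A)^2\le\eta^2$. Contracting the recorded tensors with $h$ produces matrices $W$ and $W'$ such that

$$\|W-AG\|_2=\sqrt q\,b_l,\qquad\|W'-AG'\|_2=\sqrt{q'}\,b_l.$$

Let $\Pi$ project onto the column space of $W$. Since $(I-\Pi)W=0$, the symmetry of $A$ and part 2 of Lemma 2, with $\theta=1$, give

$$\|A(I-\Pi)\|_2=\|(I-\Pi)A\|_2\le2b_l+2\eta.$$

The pair $(A,\Pi)$ is independent of $G'$, and $\Pi$ has rank at most $q$. Let $M'$ be the matrix supplied by part 1 of Lemma 2 for $\Pi$ and $G'$, again with $\theta=1$. Then

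$$\|A-W'M'\|_2\le\|A(I-\Pi)\|_2+\|A\Pi-AG'M'\|_2+\|(AG'-W')M'\|_2\le4b_l+3\eta.$$

Define $\hat S=E_h[h_1\otimes\dots\otimes h_{l-1}\otimes W'M']$. Bessel's inequality gives $\|S-\hat S\|_2\le4b_l+3\eta$. The tensor $\hat S$ is determined by $G$, $G'$ and the recorded elements. Fix values of $G$ and $G'$ for which the conditional error obeys this bound, and let $\mathcal D_{l+1}$ be the set of possible outputs. Then

$$b_{l+1}\le4b_l+3\eta,\qquad\log|\mathcal D_{l+1}|\le(q+q')\log|\mathcal D_l|.$$

Together with $b_1\le\eta$, these recursions give the claimed bounds.

By Markov's inequality, at least three quarters of the separated set lies within $2\cdot4^j\eta$ of $\mathcal D_j$. These tensors have distinct nearest points. The separated set therefore has at most $\frac43|\mathcal D_j|$ elements. □
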